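# CONVERGENCE OF THE INVERSE-FREE METHODS OF MOSER AND ULM FOR REVERSIBLE FIRST-ORDER SMALL DIVISOR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moser proposed his inverse-free iteration with small divisors in mind, but its convergence theory assumes bounded inverses. We prove that the unmodified methods of Moser and Ulm converge for analytic reversible first-order equations on a torus with Brjuno frequencies, with R-orders at least $(1+\sqrt5)/2$ and $2$. This holds for small perturbations, and also near any analytic solution with a reducible, nondegenerate linearization. No smoothing or truncation is used. The proof constructs a Banach algebra of analytic functions on whose even part the small divisor operator is bounded. For two frequencies, such an algebra exists if and only if the Brjuno condition holds. In contrast, for reversible equations of forced pendulum type with Diophantine frequencies, both methods, started from the unperturbed inverse, have radius of convergence zero at a KAM torus.

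2020 *Mathematics Subject Classification.* 65J15, 37J40, 47J07, 46J10.

*Key words and phrases.* Moser's method; Ulm's method; Small divisors; Brjuno condition; Banach algebra; Local/semi-local convergence.

## 1. Introduction

We consider the approximation of a solution $x_*$ of an equation

$$F(x)=0, \tag{1.1}$$

where $F$ acts on analytic functions and the inverse of its derivative loses regularity.

Equations of this kind describe quasi-periodic motions. Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, let $\omega\in\mathbb R^d$ satisfy $k\cdot\omega\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$, and put $\partial=\omega\cdot\nabla_\theta$. Our main object is the operator

$$F(x)=\partial u+\lambda-f(\theta,u,\lambda),\qquad x=(u,\lambda). \tag{1.2}$$

Here $u:\mathbb T^d\to\mathbb C^N$ is odd, $\lambda\in\mathbb C^N$, and $f$ is analytic and *reversible*:

$$f(-\theta,-u,\lambda)=f(\theta,u,\lambda).$$

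For $f=p(\theta+u)$ with $p$ even, this is the reversible case of the problem of Arnold [3] and Moser [11] on straightening a vector field on a torus. The linear part $Lx=\partial u+\lambda$ has the inverse $L^{-1}y=(Jy,\langle y\rangle)$ on even functions, where $\langle y\rangle$ is the mean and

$$Jy=\sum_{k\ne0}\frac{\hat y_k}{ik\cdot\omega}\,e^{ik\cdot\theta}.$$

The divisors $k\cdot\omega$ accumulate at zero, so $J$ is unbounded on the usual function spaces.

In his study of such problems, Moser [12] introduced the iteration

$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=2B_n-B_nF'(x_n)B_n. \tag{1.3}$$

Ulm's method [20] uses the newest point:

$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=2B_n-B_nF'(x_{n+1})B_n. \tag{1.4}$$

Semi-local convergence of these methods is studied in [5, 8, 9, 13], and local convergence, with approximate derivatives, by Argyros and George [2]. Hald [9] also reports on the use of (1.4) for a problem with small divisors, and such problems remain a standard motivation for both methods [2]. The convergence theorems, however, require a bounded operator $B_0$ which approximately inverts $F'$ in one fixed pair of Banach spaces. For ill-posed equations, Ramm and Smirnova [16] avoid inversion by a different, regularized process. To our knowledge, it has not been decided whether (1.3) and (1.4) themselves converge in KAM problems. The difficulty is that, for $B_0=L^{-1}$, the operator $B_n$ contains products with $2^n$ unbounded factors.

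We obtain the following results.

- For Brjuno frequencies, there is a Banach algebra of analytic functions in which $J$ maps even functions boundedly to odd ones (Theorem 2.4). In this algebra, (1.2) has no loss of regularity.
- Consequently, both methods converge for (1.2) with their classical orders when $f$ is small (Theorem 2.6). They also converge locally near an analytic solution with a reducible, nondegenerate linearization (Theorem 2.7).
- For $d=2$, the Brjuno condition is necessary for the existence of such an algebra, and for convergence under a smallness condition independent of $N$ (Theorem 2.8).
- For reversible second-order equations of pendulum type with Diophantine frequencies, local convergence to a KAM torus fails when $B_0$ inverts the unperturbed operator or the linearization at another such torus, unless $B_0$ is already the exact inverse (Theorem 3.5).

Section 2 contains the convergence analysis. Section 3 contains the examples, including the divergence theorem.

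## 2. Local and Semi-local Convergence Analysis

Write $U(x,r)$ for the open ball with center $x$ and radius $r$. Put $\rho=(1+\sqrt5)/2$ for method (1.3) and $\rho=2$ for method (1.4).

For $s\ge0$, let $\mathcal W_s$ be the Banach algebra of functions on $\mathbb T^d$ with

$$\|y\|_s=\sum_k|\hat y_k|e^{s|k|}<\infty,\qquad |k|=|k_1|+\dots+|k_d|.$$

Vectors carry the maximum of the norms of their entries, and matrices the maximal row sum. The operators $\partial$ and $J$ act on Fourier coefficients. For a power series with components $f_j(\theta,x)=\sum_\alpha f_{j\alpha}(\theta)x^\alpha$, set

$$\|f\|_\sigma=\max_j\sum_\alpha\|f_{j\alpha}\|_\sigma .$$

We abbreviate $f(\theta,x(\theta))$ to $f(x)$. For integers $p\geq 0$ we have $p2^{1-p}\le1$ and $p(p-1)2^{2-p}\le3$. Hence, for $\|x\|,\|x'\|\le1/2$,

$$\|f(x)\|\le\|f\|_\sigma,\qquad\|f_x(x)\|\le\|f\|_\sigma,\qquad\|f_x(x)-f_x(x')\|\le3\|f\|_\sigma\|x-x'\|. \tag{2.1}$$

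These estimates hold in $\mathcal W_s$ for $s\le\sigma$. They hold equally in any unital Banach algebra of functions in which $\|f_{j\alpha}\|\le\|f_{j\alpha}\|_\sigma$.

Define $K_n=\min\{|k|:\ k\ne0,\ |k\cdot\omega|<2^{-n}\}$. We use the Brjuno condition [4] in the form

$$\sum_{n\ge0}\frac1{K_n}<\infty. \tag{2.2}$$

Counting the indices $n$ with $K_n\le2^j$ shows that it is equivalent to the usual form $\sum_j2^{-j}\log^+\max_{0<|k|\le2^j}|k\cdot\omega|^{-1}<\infty$. For $d=2$, it is the classical condition $\sum_j q_j^{-1}\log q_{j+1}<\infty$ on the continued fraction denominators of the frequency ratio.

Three auxiliary results are needed. The first is a version of the standard local estimate for bounded inverses (compare [2, 9, 12]).

**Lemma 2.1.** *Let $\mathcal B_1,\mathcal B_2$ be Banach spaces and let $F:U(x_*,r)\subset\mathcal B_1\to\mathcal B_2$ be continuously differentiable. Suppose that $F(x_*)=0$, that $F'(x_*)$ is boundedly invertible, and that*

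$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\ell\|x-x_*\|\qquad\text{for }x\in U(x_*,r).$$

*Let $\xi\in(0,1)$ and $x_0\in U(x_*,r)$ satisfy $\ell\|x_0-x_*\|\le\xi^2/10$ and $\|I-B_0F'(x_*)\|\le\xi/4$. Then methods (1.3) and (1.4) are well defined, and*

$$\|x_{n+1}-x_*\|\le\xi^{\rho^n}\|x_n-x_*\|,\qquad\|I-B_nF'(x_*)\|\le\tfrac14\xi^{\rho^n}.$$

*Proof.* Replacing $F$ by $F'(x_*)^{-1}F$ and $B_n$ by $B_nF'(x_*)$, we may assume that $F'(x_*)=I$. Let $\nu=1$ for (1.3) and $\nu=0$ for (1.4), so that $\rho^{\nu+1}=\rho^\nu+1$. With $z_n=x_n-x_*$, we have

$$z_{n+1}=(I-B_n)z_n-B_n(F(x_n)-z_n),$$

$$I-B_{n+1}=(I-B_n)^2+B_n(F'(x_{n+1-\nu})-I)B_n.$$

Put $a_n=\ell\|z_n\|$ and $b_n=\|I-B_n\|$. Assume that $a_n\le\frac1{10}\xi^{\rho^{n+\nu}}$ and $b_n\le\frac14\xi^{\rho^n}$, which is true for $n=0$. Since $\|F(x_n)-z_n\|\le a_n\|z_n\|/2$, we get

$$\|z_{n+1}\|\le(a_n+b_n)\|z_n\|\le\xi^{\rho^n}\|z_n\|.$$

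Hence $a_{n+1}\le\frac1{10}\xi^{\rho^{n+1+\nu}}$. Finally, $b_{n+1}\le b_n^2+\frac{25}{16}a_{n+1-\nu}\le\frac14\xi^{\rho^{n+1}}$. □

The second result is an existence theorem of the type proved in [11]. What matters here is that its threshold does not depend on $N$. The proof uses a slowly converging KAM scheme, in the manner of Rüssmann [18] and Pöschel [15].

**Lemma 2.2.** *Suppose that (2.2) holds, and let $0<s<\sigma$. There is $\eta\in(0,1]$, depending only on $\omega$ and $\sigma-s$, with the following property.*

**(P)** *For every $N$ and every reversible $f(\theta,u)$ with $\|f\|_\sigma\le\eta$, the equation $\partial u+\lambda=f(u)$ has a solution with $u$ odd and $\|u\|_s\le1$.*

*Proof.* In this proof $C$ denotes absolute constants. The absolute constants $\gamma>0$ and $\kappa\in(0,1]$ are fixed below. Choose $n_0$ with $\gamma\sum_{n\ge n_0}K_n^{-1}\le\sigma-s$, and put

$$\eta=\kappa8^{-n_0},\qquad s_{n_0}=\sigma,\qquad s_{n+1}=s_n-\gamma/K_n .$$

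Let $P_n$ retain the Fourier modes with $|k\cdot\omega|\ge2^{-n}$. It preserves parity. If $\langle y\rangle=0$, then

$$\|JP_ny\|_{s_n}\le2^n\|y\|_{s_n},\qquad\|(I-P_n)y\|_{s_{n+1}}\le e^{-\gamma}\|y\|_{s_n}. \tag{2.3}$$

For an odd $u$, a constant $\lambda$ and an even matrix function $M$, define

$$R=\partial u+\lambda-f(u),\qquad S=\partial M-f_u(u)M.$$

By reversibility, $R$ is even and $S$ is odd. For each $n\ge n_0$ we construct a triple $(u,\lambda,M)$ with

$$\|u\|_{s_n},\ \|M-I\|_{s_n}\le\tfrac14-2^{-n-2},\qquad\|R\|_{s_n}\le\kappa8^{-n},\qquad\|S\|_{s_n}\le\kappa4^{-n}. \tag{2.4}$$

For $n=n_0$, take $(0,0,I)$.

Suppose that (2.4) holds. Then $\|M^{-1}-I\|_{s_n}\le1/3$, so $\|\langle M^{-1}\rangle^{-1}\|\le3/2$. Set

$$\mu=-\langle M^{-1}\rangle^{-1}\langle M^{-1}R\rangle,\qquad y=M^{-1}(R+\mu),\qquad v=-JP_ny,$$

$$u^+=u+Mv,\qquad\lambda^+=\lambda+\mu.$$

The function $y$ is even with mean zero, and $v$ is odd. Moreover, $|\mu|+\|y\|_{s_n}\le C\kappa8^{-n}$ and $\|v\|_{s_n}\le C\kappa4^{-n}$. For small $\kappa$, estimates (2.1) therefore apply to $u$ and $u^+$. The new residual is

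$$R^+=M(I-P_n)y+Sv-\big[f(u^+)-f(u)-f_u(u)Mv\big].$$

By (2.1) and (2.3),

$$\|R^+\|_{s_{n+1}}\le C(e^{-\gamma}+\kappa)\kappa8^{-n}.$$

Next put $S'=\partial M-f_u(u^+)M$. By (2.1), $\|S'\|_{s_n}\le C\kappa4^{-n}$. The matrix $Z=M^{-1}S'$ is odd and hence has mean zero. This is the essential use of reversibility. Set

$$Y=-JP_nZ,\qquad M^+=M(I+Y).$$

Then $Y$ is even, $\|Y\|_{s_n}\le C\kappa2^{-n}$, and

$$S^+=M(I-P_n)Z+S'Y,\qquad\|S^+\|_{s_{n+1}}\le C(e^{-\gamma}+\kappa)\kappa4^{-n}.$$

Fix $\gamma$ and $\kappa$ so that $C(e^{-\gamma}+\kappa)\le1/8$ and so that the increments of $u$ and $M$, which are at most $C\kappa2^{-n}$, do not exceed $2^{-n-3}$. Then (2.4) holds for $n+1$.

The increments of $u$ and $\lambda$ are summable in $\mathcal W_s$, and $R$ tends to zero. Passing to the limit in each Fourier coefficient gives a solution. □

The third result turns uniform solvability into a norm.

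**Lemma 2.3.** *Suppose that* (P) *holds for some $0\le s<\sigma$ and $\eta>0$. Then there is a unital Banach algebra $\mathcal A$ of functions, with $\mathcal W_\sigma\subset\mathcal A\subset\mathcal W_s$, such that*

$$\|y\|_s\le\|y\|_{\mathcal A}\qquad\text{for all }y\in\mathcal A, \tag{2.5}$$

$$\|y\|_{\mathcal A}\le\|y\|_\sigma\qquad\text{for all even and all odd }y\in\mathcal W_\sigma, \tag{2.6}$$

$$Jy\in\mathcal A,\quad\|Jy\|_{\mathcal A}\le\eta^{-1}\|y\|_{\mathcal A}\qquad\text{for all even }y\in\mathcal A. \tag{2.7}$$

*Proof.* Call a system *triangular* if it has the form

$$\partial u_j+\lambda_j=\eta\,a_j(\theta)\,u^{\alpha_j},\qquad j=1,\dots,N,$$

where $u^{\alpha_j}$ is a monomial in $u_1,\dots,u_{j-1}$, $\|a_j\|_\sigma\le1$, and $a_j(-\theta)=(-1)^{|\alpha_j|}a_j(\theta)$. Its right-hand side is reversible and has norm at most $\eta$. By (P), it has an odd solution with $\|u\|_s\le1$. This solution is unique, since necessarily $u_j=\eta J(a_ju^{\alpha_j})$.

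Let $\Sigma$ be the set of all functions $a\,u^\alpha$, where $u$ solves some triangular system, $\alpha$ is a multi-index, and $a$ is even or odd with $\|a\|_\sigma\le1$. Each element of $\Sigma$ is even or odd. The set has four further properties.

1. Every $y\in\Sigma$ satisfies $\|y\|_s\le1$.
2. It contains all even and all odd $a$ with $\|a\|_\sigma\le1$.
3. It is closed under products, because two triangular systems can be written one after the other.
4. If $y\in\Sigma$ is even, then $\eta Jy\in\Sigma$. Indeed, if $y=au^\alpha\ne0$, then $a$ has parity $(-1)^{|\alpha|}$, and we may append the equation $\partial u_{N+1}+\lambda_{N+1}=\eta au^\alpha$.

Let $\mathcal A$ consist of all sums $y=\sum_jc_jy_j$ with $y_j\in\Sigma$ and $\sum_j|c_j|<\infty$. Let $\|y\|_{\mathcal A}$ be the infimum of $\sum_j|c_j|$ over these representations. By property 1, summation is a linear map $\ell^1(\Sigma)\to\mathcal W_s$ of norm at most one, and $\mathcal A$ is the quotient by its kernel. So $\mathcal A$ is a Banach space and (2.5) holds. Property 2 gives (2.6) and $\|1\|_{\mathcal A}=1$. Property 3 shows that the norm is submultiplicative.

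If $y$ is even, the odd terms can be deleted from any representation of $y$. By property 4, the series $\sum_jc_j\,\eta Jy_j$ then defines an element of $\mathcal A$ of norm at most $\sum_j|c_j|$. Its Fourier coefficients are those of $\eta Jy$. This proves (2.7). □

Lemmas 2.2 and 2.3 together give the following theorem.

**Theorem 2.4.** *If $\omega$ satisfies (2.2) and $0<s<\sigma$, there is a unital Banach algebra $\mathcal A$, with $\mathcal W_\sigma\subset\mathcal A\subset\mathcal W_s$, which satisfies (2.5)–(2.7). The constant $\eta\in(0,1]$ depends only on $\omega$ and $\sigma-s$.*

**Remark 2.5.** Herman [10] and Alazard and Shao [1] reduce small divisor problems to ordinary fixed point theorems by transforming the equation, through the Schwarzian derivative and the paradifferential calculus, respectively. Here the equation is kept and only the norm changes. This is what allows conclusions about (1.3) and (1.4) themselves.

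For power series, suitable weighted norms are implicit in the majorants of Siegel [19] and Brjuno [4]; see Example 3.2. On the torus, one small divisor can recur arbitrarily often, and the convergence of perturbation series depends on cancellations [6, 7]. In our proof these are accounted for by the uniformity in $N$. Passing from a bounded multiplicative set to a norm is an idea of Rota and Strang [17].

We can now present the convergence results. With $\mathcal A$ as in Theorem 2.4, define

$$\mathcal B_1=\{(u,\lambda):\ u\in\mathcal A^N\text{ odd},\ \lambda\in\mathbb C^N\},\qquad\mathcal B_2=L\mathcal B_1 .$$

Give $\mathcal B_1$ the maximum norm, and give $\mathcal B_2$ the norm which makes $L$ an isometry. Both are Banach spaces of analytic functions. By (2.5) and (2.7), every even $y\in\mathcal A^N$ belongs to $\mathcal B_2$, and

$$\|L^{-1}y\|_{\mathcal B_1}\le\eta^{-1}\|y\|_{\mathcal A}. \tag{2.8}$$

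**Theorem 2.6.** *Suppose that (2.2) holds. Let $0<s<\sigma$, and let $\eta$ be as in Theorem 2.4. Let $F$ be given by (1.2), where $N$ is arbitrary, $f$ is reversible, and*

$$\|f\|_\sigma\le\varepsilon\eta,\qquad0<\varepsilon\le1/100.$$

*Then $F$ has a zero $x_*$ with $\|x_*\|_s\le\varepsilon$. Let $B_0=L^{-1}$, and let $x_0=(u_0,\lambda_0)$ have $u_0$ odd and $\|x_0\|_\sigma\le1/4$. Then methods (1.3) and (1.4) are well defined. With $\xi=4\sqrt\varepsilon$, they satisfy*

$$\|x_{n+1}-x_*\|_s\le\xi^{\rho^n},\qquad\|(B_n-F'(x_*)^{-1})y\|_s\le\eta^{-1}\xi^{\rho^n}\|y\|_\sigma$$

*for all $n\ge0$ and all even $y\in\mathcal W_\sigma^N$.*

*Proof.* Each coefficient $f_{j\alpha}$ is even or odd. By (2.6), estimates (2.1) hold in $\mathcal A$. For $x\in\mathcal B_1$ with $\|x\|\le1/2$, the function $f(x)$ is even. By (2.8), the map $H(x)=L^{-1}f(x)$ therefore takes this ball into $\mathcal B_1$, and

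$$\|H(x)\|\le\varepsilon,\qquad\|H'(x)\|\le\varepsilon,\qquad\|H'(x)-H'(x')\|\le3\varepsilon\|x-x'\|. \tag{2.9}$$

Thus $H$ has a fixed point $x_*$ with $\|x_*\|\le\varepsilon$. Since $F(x)=L(x-H(x))$, we have $F(x_*)=0$. Moreover, $F'(x_*):\mathcal B_1\to\mathcal B_2$ has an inverse of norm at most $(1-\varepsilon)^{-1}$.

We apply Lemma 2.1 with $r=0.49$ and $\ell=4\varepsilon$. By (2.6), $\|x_0-x_*\|\le0.26$, so

$$\ell\|x_0-x_*\|\le1.04\,\varepsilon\le\xi^2/10,\qquad\|I-B_0F'(x_*)\|=\|H'(x_*)\|\le\varepsilon\le\xi/4.$$

The conclusions follow from that lemma together with (2.5), (2.6) and (2.8). □

The local result needs no smallness of $f$.

**Theorem 2.7.** *Suppose that (2.2) holds. Let $x_*=(u_*,\lambda_*)$ be a zero of (1.2) with $u_*$ odd and analytic, and let $f$ be reversible and analytic near the graph of $x_*$. Assume that there is an even, analytic, everywhere invertible matrix function $M$ with*

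$$\partial M=f_u(x_*)M,\qquad\det\big\langle M^{-1}(I-f_\lambda(x_*))\big\rangle\ne0. \tag{2.10}$$

*Then, for every sufficiently small $\sigma>0$ and every $s\in(0,\sigma)$, there is $r_0>0$ with the following property. Let $x_0=(u_0,\lambda_0)$ have $u_0$ odd, let $D=(D_1,D_2)$ consist of an odd and an even $N\times N$ matrix function, and suppose that*

$$\|x_0-x_*\|_\sigma\le r_0,\qquad\|D-f_x(x_*)\|_\sigma\le r_0 .$$

*Then $L-D:\mathcal B_1\to\mathcal B_2$ is invertible, methods (1.3) and (1.4) with $B_0=(L-D)^{-1}$ are well defined, and*

$$\|x_{n+1}-x_*\|_s\le2^{-\rho^n}\|x_0-x_*\|_\sigma .$$

*In particular, $B_0=F'(x_0)^{-1}$ is admissible when $\|x_0-x_*\|_\sigma$ is small enough.*

*Proof.* By Cauchy's estimates, we can choose $\sigma,r>0$ so that $u_*$ and $M^{\pm1}$ have entries in $\mathcal W_\sigma$, and the series of $f(\theta,x_*(\theta)+2rz)$ in $z$ has finite norm $\|\cdot\|_\sigma$. This series is reversible. As in (2.9), the map $F:U(x_*,r)\subset\mathcal B_1\to\mathcal B_2$ has a Lipschitz derivative.

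Let $y\in\mathcal A^N$ be even, and put $Q=I-f_\lambda(x_*)$. By (2.10), the equation $F'(x_*)(Mv,\mu)=y$ reads $M\partial v+Q\mu=y$. Its only solution with $v$ odd is

$$\mu=\langle M^{-1}Q\rangle^{-1}\langle M^{-1}y\rangle,\qquad v=JM^{-1}(y-Q\mu).$$

By (2.7), $(Mv,\mu)\in\mathcal B_1$. Taking $y=0$ shows that $F'(x_*)$ is injective.

Given $z\in\mathcal B_1$, solve $F'(x_*)w=f_x(x_*)z$ by these formulas. Then $F'(x_*)(z+w)=Lz$. Hence $F'(x_*)$ maps onto $\mathcal B_2$ and is boundedly invertible.

By (2.6) and (2.8), the operator $(L-D)-F'(x_*)$ has norm at most $r_0/\eta$. So, for small $r_0$, the operator $L-D$ is invertible and Lemma 2.1 applies with $\xi=1/2$. Estimates (2.5) and (2.6) finish the proof. □

Next we show that the arithmetic condition cannot be weakened when $d=2$.

**Theorem 2.8.** *For $d=2$, the following are equivalent.*

(i) *The Brjuno condition (2.2) holds.*

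(ii) *There are $\sigma,\eta>0$ such that, for every $N$ and every reversible $f$ with $\|f\|_\sigma\le\eta$, method (1.4) with $x_0=0$ and $B_0=L^{-1}$ is well defined and converges in $\|\cdot\|_0$ to a zero $x_*$ of (1.2) with $\|x_*\|_0\le1$.*

(iii) *There is a unital Banach algebra of continuous functions on $\mathbb T^2$, containing the trigonometric polynomials, in which $\|Jy\|\le C_0\|y\|$ for some $C_0$ and all even trigonometric polynomials $y$.*

*The same is true with method (1.3) in* (ii).

*Proof.* Theorem 2.6 shows that (i) implies (ii). Statement (ii) gives (P) with $s=0$, so it implies (iii) by Lemma 2.3.

Assume (iii). Point evaluations are characters, so the norm dominates the supremum norm. Put $E_k=e^{ik\cdot\theta}$ and

$$\psi(k)=\log\max\{\|E_k\|,\|E_{-k}\|\}.$$

The function $\psi$ is nonnegative and subadditive. For $k\ne0$, let $w=E_k-E_{-k}$. Since $w=i(k\cdot\omega)J(E_k+E_{-k})$, we have

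$$2\le\|w\|\le2C_0|k\cdot\omega|e^{\psi(k)}.$$

The recurrence $E_{(m+1)k}=E_{(m-1)k}+wE_{mk}$ gives $\|E_{mk}\|\le(1+\|w\|)^{m-1}e^{\psi(k)}$ for $m\ge1$, and the same bound holds for $-k$. As $1+\|w\|\le\frac32\|w\|$, it follows that

$$\psi(mk)\le m\psi(k)+(m-1)\log(3C_0|k\cdot\omega|). \tag{2.11}$$

After rescaling, let $\omega=(\zeta,-1)$. Let $p_j/q_j$ be the convergents of $\zeta$ and $m_j$ its partial quotients. Put $k_j=(q_j,p_j)$ and $\beta_j=|k_j\cdot\omega|$. Then

$$k_{j+1}=m_{j+1}k_j+k_{j-1},\qquad\beta_{j-1}=m_{j+1}\beta_j+\beta_{j+1},\qquad\frac1{q_{j+1}+q_j}<\beta_j<\frac1{q_{j+1}}.$$

By subadditivity and (2.11), the nonnegative numbers $I_j=\psi(k_j)\beta_{j-1}+\psi(k_{j-1})\beta_j$ satisfy

$$I_{j+1}\le I_j-(m_{j+1}-1)\beta_j\log\frac1{3C_0\beta_j}.$$

For large $j$, the logarithm is at least $\frac12\log q_{j+1}$. If $m_{j+1}\ge2$, then $(m_{j+1}-1)\beta_j\ge1/(4q_j)$. Thus the sum of $q_j^{-1}\log q_{j+1}$ over these indices is finite. For the remaining indices, $q_{j+1}\le2q_j$, and their sum is finite because $q_j$ grows at least geometrically. This proves (i). □

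**Remark 2.9.**

(a) In the spaces $\mathcal B_1,\mathcal B_2$, the operator $F$ has a Lipschitz derivative and $F'(x_*)$ is boundedly invertible. These are the standing assumptions of the local theory of Newton-type methods, so that theory applies under the hypotheses of Theorem 2.6 or 2.7. For instance, Newton's method converges locally and quadratically without smoothing.

(b) Under the hypotheses of Theorem 2.6, even the simple iteration $x_{n+1}=L^{-1}f(x_n)$ converges. By (2.9), it satisfies $\|x_n-x_*\|_s\le\varepsilon^n$.

(c) The algebra does not depend on $f$ or $N$. Its construction uses a KAM scheme, so Theorem 2.6 does not give an independent proof of existence. All statements concern exact iterates. Rounding and discretization errors are not considered.

(d) Since $J^2\cos(k\cdot\theta)=-(k\cdot\omega)^{-2}\cos(k\cdot\theta)$, no norm makes $J$ bounded on both even and odd functions. Theorem 3.5 shows how this obstruction affects the methods for second-order equations.

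## 3. Examples

**Example 3.1.** Let $p:\mathbb T^d\to\mathbb R^d$ be even and analytic. The substitution $\varphi=\theta+u(\theta)$ carries solutions of $\dot\theta=\omega$ to solutions of $\dot\varphi=\omega-\lambda+p(\varphi)$ exactly when

$$\partial u+\lambda=p(\theta+u).$$

After the scaling $x=r\tilde x$, the right-hand side has norm at most $\|p\|_{\sigma+r}/r$. So, for Brjuno $\omega$ and $\|p\|_{\sigma+r}\le r\eta/100$, both methods converge from $x_0=0$ and $B_0=L^{-1}$ by Theorem 2.6.

Now let $p$ be of any size, and let $u_*$ be an odd analytic solution for which $\theta+u_*(\theta)$ is a diffeomorphism. Differentiating the equation shows that $M=I+\nabla u_*$ satisfies the first condition in (2.10). Thus Theorem 2.7 applies whenever $\langle M^{-1}\rangle$ is invertible.

**Example 3.2.** Siegel's problem is simpler, because the classical majorants already provide a norm. Let $\mu=e^{2\pi i\zeta}$ with $\zeta$ a Brjuno number, and let $g(z)=O(z^2)$ be holomorphic near $0$. For $u=O(z^2)$, put

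$$F(u)=Lu-g(z+u),\qquad Lu(z)=u(\mu z)-\mu u(z).$$

Define $\delta_1=1$ and $\delta_n=|\mu^n-\mu|^{-1}\max\delta_{n_1}\cdots\delta_{n_p}$, the maximum being over $n_1+\dots+n_p=n$ with $p\ge2$ and $n_i\geq 1$. Brjuno's estimate [4, 14] states that $\delta_n\le C^n$ for some $C$.

For series without constant term, the norm $\|\sum c_nz^n\|=\sum|c_n|r^n/\delta_n$ satisfies $\|L^{-1}(h_1\cdots h_p)\|\le\|h_1\|\cdots\|h_p\|$ for $p\ge2$. On the ball $\|u\|\le r$, the map $L^{-1}g(z+u)$ and its first two derivatives are therefore $O(r^2)$, $O(r)$ and $O(1)$. For small $r$, this map has a fixed point, and Lemma 2.1 applies with $u_0=0$ and $B_0=L^{-1}$. Both methods converge uniformly on $|z|\le r/C$, with R-order at least $\rho$.

**Example 3.3.** Reversibility cannot be omitted from Theorem 2.6. Let $f=cu+a(\theta)$, where $c\ne0$ is real and $a$ is analytic with no vanishing Fourier coefficient. Normalize $u$ by $\langle u\rangle=0$. The solution has coefficients $\hat u_{*,k}=\hat a_k/(ik\cdot\omega-c)$ for $k\neq0$. From $x_0=0$ and $B_0=L^{-1}$, both methods give

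$$\hat u_{n,k}-\hat u_{*,k}=-\Big(\frac c{ik\cdot\omega}\Big)^{2^n-1}\hat u_{*,k}.$$

This is unbounded whenever $|k\cdot\omega|<|c|$, however small $c$ and $a$ are.

**Example 3.4.** Write $\theta=(\theta_1,\theta')$ and $\omega=(\omega_1,\omega')$. Let $g$ be real analytic and odd on $\mathbb T^d$. The equation $\ddot\varphi+g(\varphi,\omega't)=0$ is reversible and Hamiltonian, and includes forced pendulums. Its solutions $\varphi=\omega_1t+u(\omega t)$ with $u$ odd correspond to zeros of

$$F(u)=-\partial^2u-g(\theta_1+u,\theta'). \tag{3.1}$$

By a *KAM torus* we mean a real, odd, analytic zero $u_*$ with $W=1+\partial_{\theta_1}u_*>0$. At such a zero, $F'(u_*)=-\partial^2-V$, where $V=g_{\theta_1}(\theta_1+u_*,\theta')$. Differentiating $F(u_*)=0$ gives $V=-\partial^2W/W$.

The natural starting operators are therefore the inverses of

$$L_0=-\partial^2-V_0,\qquad V_0=-\partial^2W_0/W_0, \tag{3.2}$$

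where $W_0$ is positive, even and real analytic. The choice $W_0=1$ gives the unperturbed operator, which differs from $F'(u_*)$ whenever $g$ depends on $\theta_1$. Other choices give the linearizations at KAM tori of neighboring equations, as in a continuation method. Since

$$L_0(W_0v)=-W_0^{-1}\partial(W_0^2\partial v), \tag{3.3}$$

the operator $L_0$ is invertible on odd analytic functions when $\omega$ is Diophantine. Its inverse is

$$L_0^{-1}y=W_0J\big[W_0^{-2}(c-J(W_0y))\big], \tag{3.4}$$

where the constant $c$ gives the bracket mean zero. The analogue of Theorem 2.7 is nevertheless false.

**Theorem 3.5.** *Let $\omega$ be Diophantine, let $u_*$ be a KAM torus of (3.1), and let $L_0\ne F'(u_*)$ be of the form (3.2). Consider either method (1.3) or (1.4) with $B_0=L_0^{-1}$. For every sufficiently small $\sigma>0$ and every $\varepsilon>0$, there are a real odd $u_0$ and an index $n$ such that $u_1,\dots,u_n$ are well defined and*

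$$\|u_0-u_*\|_\sigma<\varepsilon,\qquad\|u_n-u_*\|_{L^2}>1/\varepsilon .$$

*Proof.* Write $F(u_*+z)=L_0z-G(z)$. Then $G(0)=0$, and $G'(0)$ is multiplication by $\Delta=V-V_0$. Choose $\sigma,r>0$ so small that $u_*,W_0^{\pm1}\in\mathcal W_\sigma$ and the series of $G(2rz)$ has finite norm $\|\cdot\|_\sigma$. By (2.1),

$$\|G'(z)\|_s\le C,\qquad\|G(z)\|_s\le C\|z\|_s\qquad(0\le s\le\sigma,\ \|z\|_s\le r). \tag{3.5}$$

Normalize $\|W_0\|_\sigma=1$. Below, $c$, $C$ and $C_1$ denote positive constants independent of $k$ and $n$.

Let $\tau_*$ be the infimum of all $\tau$ with $\inf_{k\ne0}|k|^\tau|k\cdot\omega|>0$. It is finite by assumption and positive by Dirichlet's theorem. Fix $\tau'<\tau_*<\tau$ with $\tau'>0.9\tau$. By (3.4),

$$\|L_0^{-1}y\|_{s-\delta}\le C\delta^{-2\tau}\|y\|_s\qquad(0<\delta\le s\le\sigma). \tag{3.6}$$

There are arbitrarily large $k$ with $|k\cdot\omega|\le|k|^{-\tau'}$. For such a $k$, choose $m=2^n$ with $|k|\le m<2|k|$. Put

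$$h=e^{-\sigma|k|}W_0\sin(k\cdot\theta),\qquad u_0=u_*+th,$$

where $t$ is complex for the moment. Note that $\|h\|_\sigma\le1$.

*Step 1: an upper bound.* Put $z_j=u_j-u_*$, $X_j=B_jL_0$ and $T_j=L_0^{-1}G'(z_j)$. With $\nu$ as in Lemma 2.1, we have $X_0=I$ and

$$z_{j+1}=z_j-X_j\big(z_j-L_0^{-1}G(z_j)\big),\qquad X_{j+1}=2X_j-X_j(I-T_{j+1-\nu})X_j .$$

By induction, $X_j$ is a noncommutative polynomial in $T_0,\dots,T_j$ of degree at most $2^j-1$. The absolute values of its coefficients have sum at most $4^{2^j-1}$. Thus each term of $z_{j+1}$ involves at most $2^j$ new applications of $L_0^{-1}$.

Use (3.6) with $\delta=\sigma/m$ for each application, and put $s_j=\sigma-(2^j-1)\sigma/m$. By (3.5), there is $\Lambda=C_1m^{2\tau}\geq1$ such that

$$\|z_{j+1}\|_{s_{j+1}}\le\Lambda^{2^j}\|z_j\|_{s_j}$$

whenever $j<n$ and $\|z_l\|_{s_l}\le r$ for all $l\le j$. For $|t|<r\Lambda^{-m/2}$, induction shows that $z_1,\dots,z_n$ are well defined and holomorphic in $t$, with $\|z_j\|_{s_j}\le\Lambda^{2^j-1}|t|$.

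At $t=0$, all $T_j$ equal $T=L_0^{-1}\Delta$, and $I-X_j(I-T)=T^{2^j}$. Hence the derivative of $z_n$ at $t=0$ is $T^{m-1}h$. The Schwarz lemma, applied to $z_n(t)/t-T^{m-1}h$, gives

$$\|z_n(t)/t-T^{m-1}h\|_{L^2}\le2r^{-1}\Lambda^{3m/2}|t|, \tag{3.7}$$

where $L^2$ refers to the normalized measure.

*Step 2: a lower bound.* By (3.3), the form $[a,b]=\langle aL_0b\rangle$ is an inner product on real odd analytic functions. The operator $T$ is symmetric for it, because $[a,Tb]=\langle a\Delta b\rangle$. Put $\mu_l=[h,T^lh]$. The Cauchy–Schwarz inequality gives $\mu_l^2\le\mu_0\mu_{2l}$. Since $m$ is a power of two,

$$\mu_m\ge|\mu_1|\,(|\mu_1|/\mu_0)^{m-1}. \tag{3.8}$$

Identity (3.3), with $W$ in place of $W_0$, yields

$$-\langle\Delta W_0^2\rangle=\langle W_0(-\partial^2-V)W_0\rangle=\big\langle W^2(\partial(W_0/W))^2\big\rangle>0 .$$

The inequality is strict because $V\ne V_0$ implies that $W_0/W$ is not constant. By the Riemann–Lebesgue lemma, for large $k$,

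$$|\mu_1|=e^{-2\sigma|k|}\,\big|\langle\Delta W_0^2\sin^2(k\cdot\theta)\rangle\big|\ge ce^{-2\sigma|k|}.$$

Also, (3.3) gives $\mu_0\le Ce^{-2\sigma|k|}(k\cdot\omega)^2$, while

$$\mu_m=\langle h\,\Delta\,T^{m-1}h\rangle\le C\|T^{m-1}h\|_{L^2}.$$

Inserting these estimates in (3.8) and using $\tau'>0.9\tau$, we obtain, for large $k$,

$$\|T^{m-1}h\|_{L^2}\ge c^m m^{2\tau'(m-1)}\ge\Lambda^{0.9m}. \tag{3.9}$$

*Step 3: the choice of $t$.* Take the real value $t=\Lambda^{-0.7m}$, which lies in the disc of Step 1 when $k$ is large. By (3.7) and (3.9),

$$\|u_n-u_*\|_{L^2}\ge\Lambda^{0.2m}-2r^{-1}\Lambda^{0.1m},\qquad\|u_0-u_*\|_\sigma\le\Lambda^{-0.7m}.$$

Letting $|k|\to\infty$ completes the proof. □

Theorem 3.5 rules out any ball of starting points on which the iterates stay bounded uniformly, and hence any local convergence theorem of the usual form for these $B_0$. It does not exclude convergence from individual starting points.
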